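\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Example}[Lemma]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\PH}{\mathcal{P}(\mH)}
\newcommand{\QH}{\mathcal{Q}(\mH)}
\newcommand{\vc}{\vect{c}}
\newcommand{\vk}{\vect{k}}
\newcommand{\cvx}{\widetilde{\vect{x}}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\defeq}{\triangleq}

\title{A Pigeonhole Proof of the Graph-Cover Characterization\\
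       of the Fundamental Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper aims at a short and elementary proof of a theorem of Vontobel and
Koetter. For any binary parity-check matrix, the theorem says that the scaled
pseudo-codewords from finite covers of the Tanner graph are exactly the
rational points of the fundamental polytope, that their closure is the whole
polytope, and that they include all of its vertices.

The earlier proofs known to us depend on the theory of rational polyhedra. We
replace this theory by one application of the pigeonhole principle. Any point
of the polytope, rational or not, can be rounded to a graph-cover
pseudo-codeword whose mirror image in that point also lies in the polytope.
All three assertions can be read off from this statement. The complete proof
takes about a page and quotes no other result.
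\end{abstract}

\section{Introduction}
\label{sec:intro}

Message-passing decoders for low-density parity-check codes operate locally on
a Tanner graph~\cite{Tanner}, and so they are affected by the codewords of the
finite covers of that graph. Vontobel and Koetter~\cite{VK} built a
finite-length analysis on this observation. Their main
theorem~\cite[Prop.~10]{VK} describes the codewords of all finite covers, after
averaging, by a single object, the fundamental polytope. The same polytope is
the feasible region of the linear programming decoder of Feldman, Wainwright,
and Karger~\cite{FWK}, and the theorem is the reason why graph-cover decoding
and linear programming decoding agree.

Let us recall how the theorem has been proved. A point of the polytope is, for
every check, a convex combination of words that satisfy the check. If the
weights in these combinations are rational, one can clear denominators and
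wire up a cover. In~\cite{VK}, rational weights are obtained from
Carath\'eodory's theorem and Cramer's rule, the wiring is done by an algorithm,
and the vertices are treated separately with the help of an inequality
description of the polytope. The wiring step has since been reduced to matching
nodes that carry equal labels, and extended to more general settings; see
Flanagan et al.~\cite[Th.~7.1]{FSBG}, Flanagan~\cite[Th.~6.1]{Flanagan}, and
Ruozzi and Tatikonda~\cite[Th.~VII.2]{RT}, and also~\cite[Th.~25]{Vontobel}.
These are the simplest treatments that we know of. However, they start from
weights that are already rational. To arrive at the full theorem one has to add
three facts:
\begin{itemize}
  \item a rational point of the polytope admits rational weights;
  \item the vertices of the polytope are rational;
  \item the rational points are dense in the polytope.
\end{itemize}
These are standard consequences of the theory of rational
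polyhedra~\cite{Schrijver}, through basic solutions of linear systems and the
passage between inequalities and vertices. With that theory taken for granted
the earlier proofs are short, but it carries most of their weight.

In this paper we show that none of it is needed. We keep the matching step,
which we take from the papers just cited. Then, instead of looking for rational
weights, we take arbitrary real weights, multiply them by an integer $M$ that
brings all of them close to integers, and round. The rounded weights define a
codeword in an $M$-cover. Moreover, rounding a non-negative number to the
nearest integer at most doubles it, and this remark settles the vertices. In
this way one lemma yields all three parts of the theorem. No linear system is
solved, no facet is identified, and we do not even use that the fundamental
polytope is a polytope.

The existence of $M$ is Dirichlet's theorem on simultaneous approximation (see,
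e.g.,~\cite{Schmidt}), whose pigeonhole proof we include. It is also well known
that such approximations preserve linear relations with small integer
coefficients; this idea underlies the work of Frank and Tardos~\cite{FT}. Our
contribution is to apply it to the weights of a pseudo-codeword and to combine
it with a reflection. We are not aware of an earlier proof of the theorem along
these lines.

The paper is organized as follows. Sec.~\ref{sec:example} shows the idea on a
small code and Sec.~\ref{sec:notation} fixes the notation. The theorem is stated
in Sec.~\ref{sec:main}, and its entire proof is in Sec.~\ref{sec:proof:main}.
Sec.~\ref{sec:degree}, which that proof does not use, discusses the degree of
the covers. Sec.~\ref{sec:conclusions} contains some concluding remarks.

\subsection{Motivating Example}
\label{sec:example}

Consider the parity-check matrix
\begin{equation}
  \mH \defeq \begin{pmatrix} 1&1&1&0 \\ 0&1&1&1 \end{pmatrix}
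  \label{eq:example}
\end{equation}
from~\cite[Ex.~4]{VK}. For $0 \le \theta \le 2/3$, the point
$\vomega \defeq (\theta,\theta,\theta,0)$ lies in the fundamental polytope,
because
\begin{align*}
  \vomega
    &= \tfrac{\theta}{2}\,(1100) + \tfrac{\theta}{2}\,(1010)
       + \tfrac{\theta}{2}\,(0110) + \big(1-\tfrac{3\theta}{2}\big)\,(0000)
    && \text{(first check)},\\
  \vomega
    &= \theta\,(1110) + (1-\theta)\,(0000)
    && \text{(second check)}.
\end{align*}
Let $\theta \defeq 2-\sqrt{2}$, so that there are no denominators to clear. We
multiply the weights by $M$ and round them.
\begin{center}
\begin{tabular}{|c|c|l|l|c|}
  \hline
  $M$ & Check & Weights times $M$ & Rounded & Sum of the words \\
  \hline\hline
  $5$ & first  & $1.46,\ 1.46,\ 1.46,\ 0.61$ & $1,1,1,1$ & $(2,2,2,0)$ \\
      & second & $2.93,\ 2.07$               & $3,2$     & $(3,3,3,0)$ \\
  \hline
  $7$ & first  & $2.05,\ 2.05,\ 2.05,\ 0.85$ & $2,2,2,1$ & $(4,4,4,0)$ \\
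      & second & $4.10,\ 2.90$               & $4,3$     & $(4,4,4,0)$ \\
  \hline
\end{tabular}
\end{center}
For $M=5$ the rounding errors are large and the two checks disagree. For $M=7$
the errors are too small to add up to a disagreement: each check receives seven
words, and the two sums coincide. This is what is needed to build a $7$-cover
with pseudo-codeword $\vnu = (4,4,4,0)/7$. Note that the mirror image
$2\vomega-\vnu \approx (0.60,0.60,0.60,0)$ is again in the polytope.

\subsection{Notation}
\label{sec:notation}

We write $[L] \defeq \{1,\ldots,L\}$. Binary words are regarded as real row
vectors, and sums are taken over the reals. For a real number $x$ we let
$\round(x) \defeq \lfloor x+1/2 \rfloor$, and vectors are rounded
component-wise. The convex hull of a set $\mathcal{S}$ is $\conv(\mathcal{S})$
and its closure is $\overline{\mathcal{S}}$. The only property of a vertex of a
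convex set that we use is that it is not the midpoint of two distinct points of
the set.

Throughout, $\mH$ is an arbitrary binary $m \times n$ matrix with $m,n \ge 1$.
For $j \in [m]$, let $\cI_j \subseteq [n]$ be the support of its $j$-th row and
let
\[
  \cC_j \defeq \Big\{ \vc \in \{0,1\}^n \ \Big|\
                      \sum_{i \in \cI_j} c_i \text{ is even} \Big\}.
\]
The code defined by $\mH$ is $\cC \defeq \bigcap_{j} \cC_j$.

\section{Finite Covers and the Fundamental Polytope}
\label{sec:main}

We first recall the objects of~\cite{VK}. The Tanner graph of $\mH$ has variable
nodes $X_i$, $i \in [n]$, and check nodes $B_j$, $j \in [m]$, with $X_i$ adjacent
to $B_j$ if and only if $i \in \cI_j$. An $M$-cover replaces every node by $M$
copies and every edge by a perfect matching between the copies of its two ends.
Numbering the copies gives the following description.

\begin{Definition}
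Let $M$ be a positive integer. An \emph{$M$-cover} is given by a permutation
$\pi_{j,i}$ of $[M]$ for each $j \in [m]$ and $i \in \cI_j$; the check node
$B_{j,\ell}$ is adjacent to the variable nodes $X_{i,\pi_{j,i}(\ell)}$,
$i \in \cI_j$. A binary vector
$\cvx = (\widetilde{x}_{i,\ell})_{i \in [n],\, \ell \in [M]}$ is a
\emph{codeword} of the cover if
\[
  \sum_{i \in \cI_j} \widetilde{x}_{i,\pi_{j,i}(\ell)}
  \ \text{ is even for all } j \in [m],\ \ell \in [M].
\]
Its \emph{(scaled) pseudo-codeword} $\vomega(\cvx)$ has the components
$\omega_i(\cvx) \defeq \frac{1}{M} \sum_{\ell} \widetilde{x}_{i,\ell}$. We let
$\QH$ be the set of these vectors, taken over all $M$, all $M$-covers, and all
of their codewords.
\end{Definition}

\begin{Definition}
The \emph{fundamental polytope} of $\mH$ is
$\PH \defeq \bigcap_{j \in [m]} \conv(\cC_j)$.
\end{Definition}

With this we can state the theorem of Vontobel and Koetter.

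\begin{Proposition}[{\cite[Prop.~10]{VK}}]
\label{prop:main}
For every binary parity-check matrix $\mH$,
\begin{align}
  \QH &= \PH \cap \Q^n,    \label{eq:rational} \\
  \PH &= \overline{\QH},   \label{eq:closure}
\end{align}
and every vertex of $\PH$ belongs to $\QH$.
\end{Proposition}

\begin{proof}
See Sec.~\ref{sec:proof:main}.
\end{proof}

Let us point out that the proof never uses parity. It needs only that $\cC_j$
is a subset of $\{0,1\}^n$ and that membership in $\cC_j$ depends only on the
positions in $\cI_j$. It therefore applies unchanged when the check nodes
represent other binary constraints, linear or not.

\section{The Degree of a Cover}
\label{sec:degree}

Prop.~\ref{prop:main} does not ask for covers of small degree, and the
pigeonhole principle may produce very large ones. For parity checks, a short
exchange argument gives the exact degrees.

\begin{Proposition}
\label{prop:degree}
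Let $\mH$ be a binary parity-check matrix, let $M$ be a positive integer, and
let $\vk \in \Z^n$. Then $\vk/M$ is the scaled pseudo-codeword of a codeword in
some $M$-cover if and only if $\vk/M \in \PH$ and $(\vk \bmod 2) \in \cC$.
\end{Proposition}

\begin{proof}
See Sec.~\ref{sec:proof:degree}.
\end{proof}

Consequently, let $\vomega$ be a rational point of $\PH$ whose components have
least common denominator $q$. The degrees at which $\vomega$ occurs are the
positive multiples of $q$ if $(q\vomega \bmod 2) \in \cC$, and the positive
multiples of $2q$ otherwise. In particular, we obtain a second proof
of~\eqref{eq:rational}, one in which no weights have to be chosen.

\begin{Example}
We return to the matrix in~\eqref{eq:example}. The point $(4,4,4,0)/7$ first
occurs at degree $7$. The point $(3,3,3,0)/5$ also lies in $\PH$, but it first
occurs at degree $10$, because $(1,1,1,0) \notin \cC$.
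\end{Example}

We do not claim Prop.~\ref{prop:degree} as a new result. Koetter et
al.~\cite{KLVW} characterized the vectors $\vk$ that occur when $M$ is left
free, and Axvig et al.~\cite{Axvig} found the minimal degree needed to realize a
linear programming pseudo-codeword. The statement can also be deduced from the
normality of the cut polytope of a cycle, a special case
of~\cite[Th.~3.8]{Ohsugi}.

\section{Conclusions}
\label{sec:conclusions}

We have seen that the graph-cover characterization of the fundamental polytope
rests on two elementary facts. Binary columns with equal sums are permutations
of each other, and finitely many real numbers have a common multiple that
brings all of them close to integers. The three polyhedral facts listed in
Sec.~\ref{sec:intro} now come out as consequences.

Whereas the rounding argument works for arbitrary binary constraints, the
exchange argument behind Prop.~\ref{prop:degree} is tied to single parity
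checks. It would be interesting to know for which other component codes the
smallest degree of a cover can be found as easily.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{sec:proof:main}

We proceed in two steps. Lemma~\ref{lemma:matching} is the known matching step,
and Lemma~\ref{lemma:rounding} is the rounding step that takes the place of the
polyhedral theory.

\begin{Lemma}
\label{lemma:matching}
Let $M$ be a positive integer and let $\vk \in \Z^n$. Some $M$-cover has a
codeword $\cvx$ with $\vomega(\cvx) = \vk/M$ if and only if, for every $j$, the
vector $\vk$ is a sum of $M$ words of $\cC_j$ (repetitions allowed).
\end{Lemma}

\begin{proof}
View $\cvx$ as an $M \times n$ binary array whose $i$-th column lists the values
of the copies of $X_i$. Its column sums are $M\vomega(\cvx)$. Let $\mA_j$ be the
array obtained by reordering column $i$ according to $\pi_{j,i}$, for each
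$i \in \cI_j$. It has the same column sums, and on the positions $\cI_j$ its
$\ell$-th row is what $B_{j,\ell}$ sees. So $\cvx$ is a codeword exactly when,
for every $j$, all rows of $\mA_j$ lie in $\cC_j$. This proves ``only if''.

Conversely, for every $j$ let $\mA'_j$ be an $M \times n$ array with rows in
$\cC_j$ and column sums $\vk$, and take $\cvx \defeq \mA'_1$. Binary columns with
equal sums are permutations of each other, so we can choose the $\pi_{j,i}$ such
that $\mA_j$ agrees with $\mA'_j$ in the columns $\cI_j$. Then all rows of
$\mA_j$ lie in $\cC_j$.
\end{proof}

\begin{Lemma}
\label{lemma:rounding}
Let $\vomega \in \PH$ and let $q$ be a positive integer. There is a positive
multiple $M$ of $q$ such that $\vnu \defeq \round(M\vomega)/M$ satisfies
\[
  \vnu \in \QH
  \qquad\text{and}\qquad
  2\vomega - \vnu \in \PH .
\]
\end{Lemma}

\begin{proof}
For every $j$, write $\vomega = \sum_{\vc \in \cC_j} \alpha_{j,\vc}\,\vc$ with
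real weights $\alpha_{j,\vc} \ge 0$ that sum to $1$. For $t = 1,2,\ldots$,
record the first $n+1$ binary digits of the fractional part of each of the
numbers $tq\alpha_{j,\vc}$. Only finitely many records are possible, so two
values $s<t$ have the same record. With $M \defeq (t-s)q$, the non-negative
integers
$a_{j,\vc} \defeq \lfloor tq\alpha_{j,\vc} \rfloor
                - \lfloor sq\alpha_{j,\vc} \rfloor$
then satisfy
\begin{equation}
  |a_{j,\vc} - M\alpha_{j,\vc}| < 2^{-(n+1)}
  \qquad \text{for all } j \text{ and } \vc \in \cC_j .
  \label{eq:close}
\end{equation}
Since $|\cC_j| \le 2^n$, for each $j$ these errors add up to less than $1/2$.
Hence the integer $\sum_{\vc} a_{j,\vc}$ differs from $M$ by less than $1/2$, and
the integer vector $\sum_{\vc} a_{j,\vc}\,\vc$ differs from $M\vomega$ by less
than $1/2$ in each component. This forces
\begin{equation}
  \sum_{\vc \in \cC_j} a_{j,\vc} = M
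  \qquad\text{and}\qquad
  \sum_{\vc \in \cC_j} a_{j,\vc}\,\vc = \round(M\vomega) = M\vnu
  \label{eq:sums}
\end{equation}
for every $j$. By Lemma~\ref{lemma:matching}, $\vnu \in \QH$.

Next, $a_{j,\vc} \le 2M\alpha_{j,\vc}$. This is clear if $a_{j,\vc}=0$, and
otherwise~\eqref{eq:close} gives
$M\alpha_{j,\vc} > a_{j,\vc} - 1/2 \ge a_{j,\vc}/2$. So the weights
$2\alpha_{j,\vc} - a_{j,\vc}/M$ are non-negative. By~\eqref{eq:sums}, for every
$j$ they sum to $1$ and combine the words of $\cC_j$ into $2\vomega-\vnu$. Thus
$2\vomega-\vnu \in \PH$.
\end{proof}

We can now prove the proposition. By Lemma~\ref{lemma:matching}, a point of
$\QH$ is, for every $j$, an average of words of $\cC_j$. Therefore
$\QH \subseteq \PH \cap \Q^n$. For the remaining claims, let $\vomega \in \PH$
and apply Lemma~\ref{lemma:rounding}.
\begin{itemize}
  \item If $\vomega$ is rational, let $q$ be a common denominator of its
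    components. Then $M\vomega$ is an integer vector, so
    $\vomega = \vnu \in \QH$. This proves~\eqref{eq:rational}.

  \item For any $q$, each component of $\vnu-\vomega$ has absolute value at most
    $1/(2q)$. Letting $q \to \infty$ gives $\vomega \in \overline{\QH}$. Since
    $\PH$ is closed, being an intersection of convex hulls of finite sets, this
    proves~\eqref{eq:closure}.

  \item The point $\vomega$ is the midpoint of $\vnu$ and $2\vomega-\vnu$, and
    both lie in $\PH$. If $\vomega$ is a vertex, it follows that
    $\vomega = \vnu \in \QH$. \qed
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:degree}}
\label{sec:proof:degree}

A sum $\vk$ of $M$ words of $\cC_j$ satisfies $\vk/M \in \conv(\cC_j)$ and
$(\vk \bmod 2) \in \cC_j$. So the two conditions are necessary by
Lemma~\ref{lemma:matching}.

Conversely, assume that they hold and fix $j$. Call a binary word \emph{odd} if
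it is not in $\cC_j$. Because $\vk/M \in [0,1]^n$, there are $M \times n$ binary
arrays with column sums $\vk$. Choose one with the fewest odd rows. By
Lemma~\ref{lemma:matching} it suffices to show that it has none.

Suppose otherwise. The number of odd rows is even, since
$\sum_{i \in \cI_j} k_i$ is even, so there are two odd rows $\vect{u}$ and
$\vect{v}$. If they differed at a position in $\cI_j$, exchanging their entries
there would put both into $\cC_j$, contradicting our choice. Hence they agree on
$\cI_j$.

The function $d(\vect{x}) \defeq \sum_{i \in \cI_j} |x_i - v_i|$ is affine on
$[0,1]^n$ and is at least $1$ on $\cC_j$.\footnote{The inequality $d \ge 1$ is
one of the parity inequalities of Jeroslow~\cite{Jeroslow}. Only its validity,
which is immediate, is used here.} Therefore $d(\vk/M)$, which is the average of
$d$ over the rows, is at least $1$. As $d(\vect{v}) = 0$, some row $\vect{w}$ has
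$d(\vect{w}) \ge 2$. It differs from both $\vect{u}$ and $\vect{v}$ at two
distinct positions $i, i' \in \cI_j$. Exchange entry $i$ between $\vect{w}$ and
$\vect{u}$, and entry $i'$ between $\vect{w}$ and $\vect{v}$. The column sums and
the parity of $\vect{w}$ are unchanged, whereas $\vect{u}$ and $\vect{v}$ are no
longer odd. This again contradicts our choice. \qed

\begin{thebibliography}{99}

\bibitem{Tanner}
R.~M. Tanner, ``A recursive approach to low complexity codes,''
\emph{IEEE Trans.\ Inform.\ Theory}, vol.~27, no.~5, pp.~533--547, 1981.

\bibitem{VK}
P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis
of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078,
Dec.~2005.

\bibitem{FWK}
J.~Feldman, M.~J. Wainwright, and D.~R. Karger, ``Using linear programming to
decode binary linear codes,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~51,
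no.~3, pp.~954--972, 2005.

\bibitem{FSBG}
M.~F. Flanagan, V.~Skachek, E.~Byrne, and M.~Greferath, ``Linear-programming
decoding of nonbinary linear codes,'' arXiv:0804.4384, 2008.

\bibitem{Flanagan}
M.~F. Flanagan, ``Linear-programming receivers,'' arXiv:0807.0564, 2008.

\bibitem{RT}
N.~Ruozzi and S.~Tatikonda, ``Message-passing algorithms: reparameterizations
and splittings,'' arXiv:1002.3239, 2010.

\bibitem{Vontobel}
P.~O. Vontobel, ``Counting in graph covers: a combinatorial characterization of
the Bethe entropy function,'' arXiv:1012.0065, 2010.

\bibitem{Schrijver}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Chichester:
Wiley, 1986.

\bibitem{Schmidt}
W.~M. Schmidt, \emph{Diophantine Approximation}, vol.~785 of \emph{Lecture Notes
in Mathematics}. Berlin: Springer, 1980.

\bibitem{FT}
A.~Frank and \'E.~Tardos, ``An application of simultaneous Diophantine
approximation in combinatorial optimization,'' \emph{Combinatorica}, vol.~7,
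no.~1, pp.~49--65, 1987.

\bibitem{KLVW}
R.~Koetter, W.-C.~W. Li, P.~O. Vontobel, and J.~L. Walker, ``Characterizations
of pseudo-codewords of (low-density) parity-check codes,'' \emph{Adv.\ Math.},
vol.~213, pp.~205--229, 2007.

\bibitem{Axvig}
N.~Axvig, D.~Dreher, K.~Morrison, E.~Psota, L.~C. P\'erez, and J.~L. Walker,
``Analysis of connections between pseudocodewords,'' \emph{IEEE Trans.\ Inform.\
Theory}, vol.~55, no.~9, pp.~4099--4107, 2009.

\bibitem{Ohsugi}
H.~Ohsugi, ``Normality of cut polytopes of graphs is a minor closed property,''
arXiv:0906.5303, 2009.

\bibitem{Jeroslow}
R.~G. Jeroslow, ``On defining sets of vertices of the hypercube by linear
inequalities,'' \emph{Discrete Math.}, vol.~11, pp.~119--124, 1975.

\end{thebibliography}

\end{document}
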